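\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,array}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Us}{\bar{\mathcal{U}}}
\newcommand{\sm}{\sum\nolimits}

\title{A Short Convergence Proof for Resource-Aware Hierarchical Federated Learning in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

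\begin{abstract}
Resource-aware hierarchical federated learning (RawHFL) allocates wireless resources on the basis of a convergence bound due to Pervej and Molisch. This paper gives a short proof of that bound, after repairing its statement, which is false as printed. The proof uses one inequality for the whole hierarchy in place of separate drift estimates for the clients and the edge servers, and it solves no recursion. The repair lowers the largest learning rate from $1/(\beta E\rL)$ to $3/(5\beta E\rL)$, where $\beta$ is the smoothness constant and $E$ and $\rL$ count edge rounds and local steps. It also adds a mismatch term that vanishes for balanced schedules. All published constants are kept. One-dimensional quadratic examples show that the added term cannot be dropped and that $3/5$ cannot be raised to $4/5$. On the rest of the published learning-rate range, we prove the repaired bound with larger absolute constants.
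\end{abstract}

\begin{IEEEkeywords}
Convergence analysis, hierarchical federated learning, local SGD, objective inconsistency.
\end{IEEEkeywords}

\section{Introduction}
\noindent
In hierarchical federated learning (HFL), clients run stochastic gradient descent (SGD), edge servers average the clients' updates, and a central server averages the edge models. In a wireless network, only some clients take part, they can afford different numbers of steps, and their uploads may be lost. Pervej and Molisch modeled these effects in RawHFL \cite{pm,pmj}. Their main result, \cite[Theorem 1]{pm}, bounds the average squared gradient norm of the global loss. Its proof derives a descent inequality, estimates the client-to-edge and edge-to-global distances under separate learning-rate conditions, and substitutes both estimates back.

Several earlier analyses are close to ours. In \cite{wang22}, Wang \textit{et al.} introduced the two-tier divergence assumptions and analyzed HFL by nesting one drift estimate inside another. In \cite{zc}, Zhou and Cong analyzed local SGD with a common loss by paying for the drift with the negative squared gradients in the descent inequality. They treated a hierarchy in \cite{zch}. We borrow this cancellation. Subtracting a gradient taken at a reference point is the control variate of SVRG \cite{svrg}, versions of which correct the client updates in SCAFFOLD \cite{scaffold} and in HFL \cite{mtgc}. We use it only in the analysis. Finally, Wang \textit{et al.} showed in \cite{fednova} that unequal numbers of local steps change the objective being minimized. Our Example~\ref{ex2} is an instance of their observation.

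While our aim is a simpler proof of \cite[Theorem 1]{pm}, its literal statement cannot be proved. It fails for unequal local steps at arbitrarily small learning rates. It also fails for plain gradient descent near the top of the permitted learning-rate range.

We therefore prove a repaired statement, Theorem~\ref{thm1}, which keeps the published constants and allows arbitrary client selections, step counts and reception probabilities. The idea is to subtract from each client's gradient its deviation from the network average at the start of the round. These deviations sum to zero, so the global update is unchanged, and the cancellation of \cite{zc} then removes the drift of both tiers at once. Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:limits} gives the counterexamples and covers the remaining learning rates. In particular, for balanced schedules, the printed theorem is true exactly when there are at most three edge rounds per global round.

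\begin{table}[!t]
\caption{Main notation}
\centering\footnotesize
\begin{tabular}{|c|p{5.9cm}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$k,e,l$ & Global round, edge round, local step\\ \hline
$K,E,\rL$ & Numbers of global and edge rounds; step limit\\ \hline
$\Us_b^{k,e}$, $\rL_u^{k,e}$ & Selected clients of cell $b$; steps of client $u$\\ \hline
$\alpha_b,\alpha_u$ & Aggregation weights\\ \hline
$h$, $\rho$ & $\beta\eta$ and $\beta\eta E\rL$, for learning rate $\eta$\\ \hline
$\Omega^k$ & Weighted number of steps in round $k$\\ \hline
$P^k$, $R^k$ & Descent term and error terms of \cite{pm}\\ \hline
$\delta^k$ & Mismatch of the schedule\\ \hline
\end{tabular}
\label{tab}
\end{table}

\section{System Model}

\subsection{Network Model and Update Rules}
\noindent
There are $B$ cells, with weights $\alpha_b\ge0$ that sum to one. In edge round $e\in\{0,\dots,E-1\}$ of global round $k$, cell $b$ selects a client set $\Us_b^{k,e}$, with weights $\alpha_u\ge0$ that sum to one. The choice in \cite{pm} is $\alpha_u=1/|\Us_b^{k,e}|$. Sums over $u$ always run over the selected clients of the cell and edge round at hand. Table~\ref{tab} collects the notation.

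Client $u$ takes $\rL_u^{k,e}\in\{1,\dots,\rL\}$ steps with stochastic gradients $g_u$ and uploads $\tilde g_u^{k,e}\coloneqq\sum_{l<\rL_u^{k,e}}g_u(\bw_u^{k,e,l})$. The upload arrives with probability $p_u^{k,e}>0$, and $1_u^{k,e}$ indicates this event. With $\bw_b^{k,0}=\bw^k$ and $\bw_u^{k,e,0}=\bw_b^{k,e}$, the updates are
\begin{align}
\bw_u^{k,e,l+1}&=\bw_u^{k,e,l}-\eta\, g_u(\bw_u^{k,e,l}),\nonumber\\
\bw_b^{k,e+1}&=\bw_b^{k,e}-\eta\sm_u\alpha_u\big[1_u^{k,e}/p_u^{k,e}\big]\tilde g_u^{k,e},\label{updates}\\
\bw^{k+1}&=\sm_b\alpha_b\bw_b^{k,E}.\nonumber
\end{align}
We call the selected sets and step counts the \emph{schedule}. As in \cite{pm}, the schedule and $\bw^0$ are given, and expectations are over the mini-batches and the receptions. An independently drawn schedule is covered by conditioning on it.

\subsection{The Published Bound: Preliminaries}
\noindent
We work under the four assumptions of \cite{pm}.
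\begin{enumerate}
\item The client losses $f_u$ and the global loss $f$ have $\beta$-Lipschitz gradients.
\item $\Ex g_u(\bw)=\nabla f_u(\bw)$ and $\Ex\|g_u(\bw)-\nabla f_u(\bw)\|^2\le\sigma^2$.
\item All mini-batches and reception indicators are drawn independently.
\item For every $\bw$, in every edge round and cell,
\begin{align*}
\sm_u\alpha_u\|\nabla f_u(\bw)-\nabla f_b(\bw)\|^2&\le\epsilon_0^2,\\
\sm_b\alpha_b\|\bv_b^{k,e}(\bw)-\bv^{k,e}(\bw)\|^2&\le\epsilon_1^2.
\end{align*}
Here $f_b$ is the loss of cell $b$, $\bv_b^{k,e}\coloneqq\sum_u\alpha_u\rL_u^{k,e}\nabla f_u$ and $\bv^{k,e}\coloneqq\sum_b\alpha_b\bv_b^{k,e}$.
\end{enumerate}
In \cite{pm}, the sum bounded by $\epsilon_0^2$ also includes the unselected clients, which we do not need. We allow $f_u$ to change between edge rounds and $f$ between global rounds. Quantities with index $k$ use the losses of round $k$.

Put $h\coloneqq\beta\eta$ and $\rho\coloneqq hE\rL$, and define
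\begin{align*}
\Omega^k&\coloneqq\sm_{e,b,u}\alpha_b\alpha_u\rL_u^{k,e}\le E\rL,\\
\Gamma_u^{k,e}&\coloneqq\big(1/p_u^{k,e}-1\big)\sm_{l<\rL_u^{k,e}}\Ex\|g_u(\bw_u^{k,e,l})\|^2,\\
P^k&\coloneqq(2/\eta)\big(\Ex f(\bw^k)-\Ex f(\bw^{k+1})\big),\\
R^k&\coloneqq2h\rL\sigma^2\rN_1^k+18h^2E\rL^3\epsilon_0^2\rN_2+20h^2E^3\rL\epsilon_1^2\\
&\qquad+2h\rL\sm_{e,b,u}\alpha_b\alpha_u\rN_u\Gamma_u^{k,e},
\end{align*}
where
\begin{align*}
\rN_1^k&\coloneqq60\rho^3+3\rho+\sm_{e,b,u}\alpha_b(\alpha_b+4\rho)\alpha_u^2,\\
\rN_2&\coloneqq1+20\rho^2,\\
\rN_u&\coloneqq E+3h\rL+4hE\alpha_u+60\rho^2h\rL.
\end{align*}
In this notation, \cite[Theorem 1]{pm} asserts that
\begin{equation}\label{pubrate}
h\rL<1/(2\sqrt5)\quad\text{and}\quad\rho<1
\end{equation}
imply
\begin{equation}\label{pub}
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla f(\bw^k)\|^2\le\frac1K\sum_{k=0}^{K-1}\frac{P^k+R^k}{\Omega^k}.
\end{equation}

\section{Resource-Aware Hierarchical Federated Learning: Repaired Bound and Proof}\label{sec:proof}

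\subsection{Mismatch of a Schedule}
\noindent
Fix a global round. We omit $k$ where no confusion arises, and evaluate $\bv_b^e$ and $\bv^e$ at $\bw^k$. To first order, the mean update is a step against $\bar\bv\coloneqq\Omega^{-1}\sum_e\bv^e$, which need not equal $\nabla f(\bw^k)$. Let $\lambda_b^e\coloneqq\sum_u\alpha_u\rL_u^e$ and
\begin{equation*}
\mathbf r_u^e\coloneqq\big(\bv_b^e/\lambda_b^e-\bar\bv\big)-(\bv_b^e-\bv^e)/\rL_u^e.
\end{equation*}
This is the deviation of a cell's direction from $\bar\bv$, less the part that $\epsilon_1$ controls. The \emph{mismatch} is $\delta^k\coloneqq\delta_0+\rho\delta_1$, where
\begin{align*}
\delta_0^2&\coloneqq\Ex\|\bar\bv-\nabla f(\bw^k)\|^2,\\
\delta_1^2&\coloneqq\Omega^{-1}\sm_{e,b,u}\alpha_b\alpha_u\rL_u^e\,\Ex\|\mathbf r_u^e\|^2.
\end{align*}
It involves gradients at $\bw^k$ only, and no local or edge iterate.

We call a schedule \emph{balanced} if, in each edge round, all selected clients take a common number $\lambda^e$ of steps and $\sum_{b,u}\alpha_b\alpha_uf_u=f$. The latter identity is how \cite{pm} defines the global loss of RawHFL. In this case $\bv^e=\lambda^e\nabla f(\bw^k)$, so $\bar\bv=\nabla f(\bw^k)$, $\mathbf r_u^e=\mathbf 0$ and $\delta^k=0$.

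\subsection{Convergence of RawHFL}

\begin{Theorem}\label{thm1}
Let Assumptions 1--4 hold and let $\rho\le3/5$. For every schedule and every $k$,
\begin{equation}\label{main}
\Ex\|\nabla f(\bw^k)\|^2\le\frac{P^k+R^k}{\Omega^k}+c\,(\delta^k)^2,
\end{equation}
where $c=c(\rho)$ is defined by
\begin{equation}\label{cdef}
\frac{\rho^2}{2(1-\rho)}+\frac16+\frac1c=\frac1{1+\rho}.
\end{equation}
The function $c$ is increasing, with $c(0)=6/5$, $c(1/2)=4$ and $c(3/5)=120$.
\end{Theorem}

\begin{proof}
Index the SGD steps of the round by $i=(e,b,u,l)$, with $0\le l<\rL_u^e$. Write $\bw_i=\bw_u^{k,e,l}$ and $\mu_i=\alpha_b\alpha_u$, so that $\sum_i\mu_i=\Omega$. For an array $\bA=(\bA_i)$ of random vectors, let $\|\bA\|_\mu^2\coloneqq\sum_i\mu_i\Ex\|\bA_i\|^2$. Define its sum over the past of step $i$ by
\begin{equation*}
(T\bA)_i\coloneqq\sum_{e'<e}\sum_{u',l'}\alpha_{u'}\bA_{e',b,u',l'}+\sum_{l'<l}\bA_{e,b,u,l'}.
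\end{equation*}
The coefficients here total at most $t=e\rL+l$. Hence $\|(T\bA)_i\|^2\le t\,(Tq)_i$ by Cauchy--Schwarz, where $q_j=\|\bA_j\|^2$. For fixed $(e,l)$, we have $\sum_{b,u}\mu_i(Tq)_i\le\sum_j\mu_jq_j$, because $\sum_u\alpha_u=1$. Summing over $0\le t<E\rL$ gives
\begin{equation}\label{Tbound}
h\|T\bA\|_\mu\le(\rho/\sqrt2)\,\|\bA\|_\mu.
\end{equation}

\emph{Step 1: Split the updates.} Put $\bG\coloneqq\nabla f(\bw^k)$ and
\begin{equation*}
\bX_i\coloneqq\nabla f_u(\bw^k)-\bar\bv,\qquad\bY_i\coloneqq\nabla f_u(\bw_i)-\bX_i.
\end{equation*}
The definition of $\bar\bv$ gives $\sum_i\mu_i\bX_i=\mathbf0$.

The sampling errors $\mathbf n_i\coloneqq g_u(\bw_i)-\nabla f_u(\bw_i)$ and the link errors $\mathbf m_u^e\coloneqq(1_u^e/p_u^e-1)\tilde g_u^e$ each have mean zero given all earlier draws. They are thus orthogonal in $L^2$ to one another and to functions of $\bw^k$. Moreover, $\Ex\|\mathbf n_i\|^2\le\sigma^2$ and $\Ex\|\mathbf m_u^e\|^2=(1/p_u^e-1)\Ex\|\tilde g_u^e\|^2\le\rL\Gamma_u^e$. With $\boldsymbol\psi_u^e\coloneqq\mathbf m_u^e+\sum_l\mathbf n_{e,b,u,l}$, the rules (\ref{updates}) read
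\begin{align}
\bw_i&=\bw^k-\eta\,(T\bY+T\bX+\bQ)_i,\label{local}\\
\bw^{k+1}&=\bw^k-\eta\,(\bS+\bM),\label{global}
\end{align}
where $\bS\coloneqq\sum_i\mu_i\bY_i$, $\bM\coloneqq\sum_{e,b,u}\alpha_b\alpha_u\boldsymbol\psi_u^e$ and
\begin{equation*}
\bQ_i\coloneqq\sm_{e'<e}\sm_{u'}\alpha_{u'}\boldsymbol\psi_{u'}^{e'}+\sm_{l'<l}\mathbf n_{e,b,u,l'}.
\end{equation*}

\emph{Step 2: Descend.} Let $y\coloneqq\|\bY\|_\mu$, $D\coloneqq\|\bY-\bG\|_\mu$ and $\bZ\coloneqq\bS-\Omega\bG$. Smoothness, (\ref{global}) and $\Ex\langle\bG,\bM\rangle=0$ give
\begin{equation}\label{smooth}
P\ge\Ex\big[2\langle\bG,\bS\rangle-h\|\bS\|^2-2h\langle\bZ,\bM\rangle-h\|\bM\|^2\big].
\end{equation}
Expanding $D^2$ shows that $2\Ex\langle\bG,\bS\rangle=\Omega\Ex\|\bG\|^2+y^2-D^2$. By Cauchy--Schwarz, $\Ex\|\bS\|^2\le\Omega y^2$ and $\Ex\|\bZ\|^2\le\Omega D^2$. Since $2\langle\bZ,\bM\rangle\le\|\bZ\|^2+\|\bM\|^2$ and $h\Omega\le\rho$,
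\begin{equation}\label{descent}
\Omega\Ex\|\bG\|^2\le P-(1-\rho)y^2+(1+\rho)D^2+2h\Ex\|\bM\|^2.
\end{equation}

\emph{Step 3: Cancel the drift.} Write $\bX_i=\bX_i'+\bX_i''+\mathbf r_u^e$, where
\begin{equation*}
\bX_i'\coloneqq\nabla f_u(\bw^k)-\bv_b^e/\lambda_b^e,\qquad\bX_i''\coloneqq(\bv_b^e-\bv^e)/\rL_u^e,
\end{equation*}
and let $a\coloneqq h\|T\bX'+T\bX''+\bQ\|_\mu$. We have
\begin{equation}\label{YG}
\bY_i-\bG=\big[\nabla f_u(\bw_i)-\nabla f_u(\bw^k)\big]+\big[\bar\bv-\bG\big].
\end{equation}
Smoothness, (\ref{local}) and (\ref{Tbound}) therefore give
\begin{equation}\label{drift}
D\le(\rho/\sqrt2)\,y+a+\sqrt\Omega\,\delta.
\end{equation}
By Cauchy--Schwarz and (\ref{cdef}), this implies
\begin{equation*}
(1+\rho)D^2\le(1-\rho)y^2+6a^2+c\,\Omega\delta^2.
\end{equation*}
The unknown $y$ now cancels in (\ref{descent}), leaving
\begin{equation}\label{core}
\Omega\Ex\|\bG\|^2\le P+6a^2+2h\Ex\|\bM\|^2+c\,\Omega\delta^2.
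\end{equation}

\emph{Step 4: Insert the assumptions.} The weighted sum of $\bX'$ vanishes in each cell and edge round, so $(T\bX')_i=l\bX_i'$. A weighted mean minimizes the weighted squared deviation, so replacing $\bv_b^e/\lambda_b^e$ by $\nabla f_b(\bw^k)$ shows that $\|\bX'\|_\mu^2\le E\rL\epsilon_0^2$. Next, $(T\bX'')_i$ is a combination of the vectors $\bv_b^{e'}-\bv^{e'}$ with coefficients in $[0,1]$. Its squared norm is at most $E\sum_{e'}\|\bv_b^{e'}-\bv^{e'}\|^2$, and the steps of cell $b$ have total weight at most $\alpha_bE\rL$. Hence
\begin{equation}\label{het}
\|T\bX'\|_\mu^2\le E\rL^3\epsilon_0^2,\qquad\|T\bX''\|_\mu^2\le E^3\rL\epsilon_1^2.
\end{equation}
Put $V_u^e\coloneqq\alpha_b\alpha_u^2(\sigma^2+\Gamma_u^e)$. The errors are orthogonal, and the first sum in $\bQ_i$ is empty for $e=0$. Thus
\begin{equation}\label{noise}
\begin{aligned}
\Ex\|\bM\|^2&\le\rL\sm_{e,b,u}\alpha_bV_u^e,\\
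\|\bQ\|_\mu^2&\le E\rL^2\sigma^2+(E-1)\rL^2\sm_{e,b,u}V_u^e.
\end{aligned}
\end{equation}
As $\bX'$ and $\bX''$ are functions of $\bw^k$, orthogonality also gives $a^2\le h^2(2\|T\bX'\|_\mu^2+2\|T\bX''\|_\mu^2+\|\bQ\|_\mu^2)$. Altogether,
\begin{align}
&6a^2+2h\Ex\|\bM\|^2\le12h^2\big(E\rL^3\epsilon_0^2+E^3\rL\epsilon_1^2\big)\nonumber\\
&\quad+2h\rL\Big[3\rho\sigma^2+\sum_{e,b,u}\big(\alpha_b+3(E-1)h\rL\big)V_u^e\Big]\le R.\label{budget}
\end{align}
For the last inequality, note that either $E=1$ or $h\rL=\rho/E\le1/3$. So $\alpha_b+3(E-1)h\rL$ is at most $E\le\rN_u$, which handles $\Gamma_u^e$. It is also at most $\alpha_b+4\rho$, which handles $\sigma^2$. Now (\ref{core}) and (\ref{budget}) give (\ref{main}).
\end{proof}

\begin{Remark}
The single line (\ref{drift}) takes the place of both drift estimates in \cite{pm}. It also yields smaller constants. By (\ref{budget}), the factors $18\rN_2$ and $20$ may both be replaced by $12$, and $\rN_u$ by $E$. The term $60\rho^3$ may be deleted from $\rN_1^k$. The first condition in (\ref{pubrate}) is not needed.
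\end{Remark}

Averaging (\ref{main}) over $k$ gives the following.

\begin{Corollary}\label{cor}
For balanced schedules, the published bound (\ref{pub}) holds verbatim whenever $\eta\le3/(5\beta E\rL)$. If $E\le2$, this range contains all of (\ref{pubrate}).
\end{Corollary}

\section{RawHFL: Counterexamples and Larger Learning Rates}\label{sec:limits}

\subsection{Why the Statement Must Change}
\noindent
The examples below have one cell, scalar models, exact gradients, full participation and perfect links. They satisfy Assumptions 1--4 with $\beta=1$ and $\sigma=\epsilon_1=0$, and every $\Gamma_u^{k,e}$ is zero.

\begin{Example}[The learning rate]\label{ex1}
Take one client with $f(w)=w^2/2$, always running $\rL$ steps, and let $w^0\ne0$. The schedule is balanced and $R^k=0$. With $n=E\rL$, we have $w^{k+1}=(1-\rho/n)^nw^k$. For every $K$, (\ref{pub}) is then equivalent to
\begin{equation*}
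\rho\le1-(1-\rho/n)^{2n}.
\end{equation*}
The right side decreases in $n$. For any $E\ge4$ and any $\rL$, the value $\rho=0.89$ satisfies (\ref{pubrate}), but the right side is at most $1-0.7775^8<0.87$. So (\ref{pub}) fails. Since $1-\exp(-1.6)<0.8$, it also fails at $\rho=4/5$ for large $n$.
\end{Example}

\begin{Example}[The term $\delta_0$]\label{ex2}
Take two clients of weight $1/2$, with $f_1(w)=(w-1)^2/2$ and $f_2(w)=(w+1)^2/2$. Then $f(w)=(w^2+1)/2$ and $\epsilon_0=1$. Let the first client take $\rL=2$ steps and the second take one. An edge round maps $w$ to $w_*+\gamma(w-w_*)$, where
\begin{equation*}
w_*=\frac{1-\eta}{3-\eta},\qquad\gamma=1-\frac{\eta(3-\eta)}2.
\end{equation*}
Start at $w^0=w_*$ and let $\eta\to0$. The left side of (\ref{pub}) tends to $1/9$, while the right side equals $96\eta^2\rN_2$ and tends to $0$. Here $\delta_0=1/3$ and $\delta_1=0$. Hence the coefficient $c(0)=6/5$ cannot be replaced by a number below $1$.
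\end{Example}

\begin{Example}[The term $\delta_1$]\label{ex3}
Keep these two clients, let $E$ be even, and exchange their step counts after $E/2$ edge rounds. Now $\delta_0=0$. With $K=1$ and $w^0=0$, we get $w^1=-w_*(1-\gamma^{E/2})^2$. Fix any $\rho\in(0,1)$, put $\eta=\rho/(2E)$, and let $E\to\infty$. The left side of (\ref{pub}) is $0$, while the right side tends to
\begin{equation*}
-\frac4{27\rho}\big(1-\exp(-3\rho/8)\big)^4<0.
\end{equation*}
So no multiple of $\delta_0^2$ alone repairs the bound.
\end{Example}

\subsection{The Rest of the Published Range}
\noindent
Theorem~\ref{thm1} omits the learning rates in (\ref{pubrate}) with $\rho>3/5$. We treat them next.

\begin{Theorem}\label{thm2}
Let Assumptions 1--4 and (\ref{pubrate}) hold.
\begin{enumerate}
\item[(i)] If $E\le3$ and the schedule is balanced, then (\ref{pub}) holds verbatim.
\item[(ii)] For every $E$, every schedule and every $k$,
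\begin{equation*}
\Ex\|\nabla f(\bw^k)\|^2\le\frac{4P^k+88R^k}{\Omega^k}+528\,(\delta^k)^2.
\end{equation*}
\end{enumerate}
\end{Theorem}

\begin{proof}
We keep the notation of the previous proof. Relations (\ref{Tbound})--(\ref{drift}), (\ref{het}) and (\ref{noise}) hold for every $\eta$. Also, (\ref{budget}) holds because (\ref{pubrate}) implies $h\rL\le1/3$.

(i) By Corollary~\ref{cor}, we may assume $E=3$ and $3/5<\rho<3/\sqrt{20}$. Use $2\langle\bZ,\bM\rangle\le\frac13\|\bZ\|^2+3\|\bM\|^2$ in (\ref{smooth}). The last two terms of (\ref{descent}) become $(1+\rho/3)D^2+4h\Ex\|\bM\|^2$. Since
\begin{equation*}
\frac{\rho^2}{2(1-\rho)}+\frac18<0.81<\frac1{1+\rho/3},
\end{equation*}
Step 3 with $\delta=0$ gives $\Omega\Ex\|\bG\|^2\le P+8a^2+4h\Ex\|\bM\|^2$. By (\ref{het}) and (\ref{noise}),
\begin{align*}
8a^2+4h\Ex\|\bM\|^2&\le16h^2\big(E\rL^3\epsilon_0^2+E^3\rL\epsilon_1^2\big)\\
&+2h\rL\Big[4\rho\sigma^2+\sum_{e,b,u}(2\alpha_b+8h\rL)V_u^e\Big].
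\end{align*}
This is at most $R$, because $8h\rL\le4\rho$, $\rho+\sum_{e,b,u}\alpha_b^2\alpha_u^2\le4\le60\rho^3$, and $2+8h\rL\le\rN_u$.

(ii) Write $|\cdot|$ for $(\Ex\|\cdot\|^2)^{1/2}$. In (\ref{smooth}), use $h\le1/\Omega$ together with
\begin{align*}
2\langle\bG,\bS\rangle&=\Omega\|\bG\|^2+(\|\bS\|^2-\|\bZ\|^2)/\Omega,\\
2\langle\bZ,\bM\rangle&\le\tfrac17\|\bZ\|^2+7\|\bM\|^2.
\end{align*}
This gives
\begin{equation}\label{descent2}
\Omega|\bG|^2\le P+\frac8{7\Omega}|\bZ|^2+8h|\bM|^2.
\end{equation}
Let $z_i\coloneqq|\bY_i-\bG|$ and $s_i\coloneqq h|(T\bX+\bQ)_i|+\delta_0$, so that $\|s\|_\mu\le a+\sqrt\Omega\,\delta$. By (\ref{local}) and (\ref{YG}), $z\le hT(z+|\bG|\mathbf1)+s$ entrywise, where $\mathbf 1$ is the all-ones array. The matrix $T$ is nonnegative and nilpotent, so
\begin{equation*}
z\le|\bG|\sm_{j\ge1}(hT)^j\mathbf1+\sm_{j\ge0}(hT)^js.
\end{equation*}
To bound the first series, draw a cell with probabilities $\alpha_b$. Then draw one of its selected clients in each edge round, independently and with probabilities $\alpha_u$. The drawn clients take $\Lambda\le E\rL$ steps in total, and $\Ex\Lambda=\Omega$. Each nonzero product $\mu_{i_0}T_{i_0i_1}\cdots T_{i_{j-1}i_j}$ is the probability that these steps include $i_0,\dots,i_j$. Therefore
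\begin{equation*}
\sm_i\mu_i(T^j\mathbf1)_i=\Ex\binom{\Lambda}{j+1}\le\frac{\Omega(E\rL)^j}{(j+1)!}.
\end{equation*}
For the second series, use (\ref{Tbound}). As $\sum_{j\ge1}1/(j+1)!<0.72$ and $\sum_{j\ge0}2^{-j/2}<3.42$, we obtain
\begin{equation*}
|\bZ|\le\sm_i\mu_iz_i\le0.72\,\Omega|\bG|+3.42\sqrt\Omega\,(a+\sqrt\Omega\,\delta).
\end{equation*}
Since $\frac43(0.72)^2+\frac2{132}(3.42)^2<\frac78$, Cauchy--Schwarz yields
\begin{equation*}
\frac8{7\Omega}|\bZ|^2\le\frac34\Omega|\bG|^2+132\,(a^2+\Omega\delta^2).
\end{equation*}
With (\ref{descent2}) and (\ref{budget}), this gives $\frac14\Omega|\bG|^2\le P+22R+132\,\Omega\delta^2$.
\end{proof}

\begin{Remark}
By Example~\ref{ex1}, part (i) fails for every $E\ge4$. The largest threshold on $\rho$ below which (\ref{pub}) holds for all balanced schedules lies between $3/5$ and $4/5$. We have not determined its exact value.
\end{Remark}

\section{Conclusion}
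\noindent
Once the clients' initial deviations are subtracted, the drift of both tiers of RawHFL cancels against a term already present in the descent inequality. This gives a short proof of the bound of \cite{pm} with its constants intact, subject to a constant-factor reduction of the learning rate and a mismatch term for unbalanced schedules. Both changes are necessary. The mismatch term also suggests that a scheduler should consider how evenly the local steps are spread, in addition to their total number.

\end{document}
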